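# A Short Proof of the Restricted Isometry Property for Structurally-Subsampled Unitary Matrices with Random Signs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Split the rows of a $p\times p$ unitary matrix of coherence $\mu$ into equal blocks, add the rows of each block with independent random signs, and keep $n$ of the sums, chosen uniformly at random. Bajwa, Sayeed, and Nowak showed that the rescaled result has, with high probability, the restricted isometry property of order $S\ge2$ with parameter $\delta$ once $n\gtrsim\delta^{-2}\mu^2S\log^3p\,\log^2S$. We give a short, elementary proof of their theorem, including its probability bound, and save at least a factor of order $\log S$ in the number of rows. The main step is to average a scalar deviation inequality over random sparse approximations of the signal. This reduces the problem to a second-moment calculation for one fixed row. The proof uses no symmetrization, entropy integral, or concentration theorem for suprema.**

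## I. INTRODUCTION

### A. Background

Compressive sensing seeks to recover a vector $\mathbf x\in\mathbb C^p$ from $n\ll p$ measurements $\mathbf{Ax}$, knowing that $\mathbf x$ is $S$-sparse, that is, has at most $S$ nonzero entries. Many recovery guarantees rest on the following condition.

*Definition 1:* An $n\times p$ matrix $\mathbf A$ has the restricted isometry property (RIP) of order $S$ with parameter $\delta\in(0,1)$, written $\mathbf A\in RIP(S,\delta)$, if
$$\big|\|\mathbf{Ax}\|_2^2-1\big|\le\delta\quad\text{for every $S$-sparse unit vector }\mathbf x\in\mathbb C^p. \tag{1}$$

Candès and Tao [2] and Rudelson and Vershynin [3] established this property for randomly chosen rows of a unitary matrix $\mathbf U$. The number of rows required depends on the coherence
$$\mu=\sqrt p\,\max_{i,j}|u_{i,j}|\in[1,\sqrt p].$$

### B. Structurally-Subsampled Unitary Matrices

Some devices can observe only combinations of the coefficients of $\mathbf{Ux}$. Bajwa, Sayeed, and Nowak [1] studied the following model of such a device.

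*Definition 2:* Let $\mathbf U$ be a $p\times p$ unitary matrix, where $p=mk$, and let $a_1,\dots,a_p$ be independent uniform signs. Let $\mathbf R$ be the $m\times p$ matrix whose $i$-th row has entry $a_\ell$ in each position $(i-1)k<\ell\le ik$ and zeros elsewhere. Independently of the signs, draw a uniformly random $n$-element subset $\Omega$ of $\{1,\dots,m\}$. The *structurally-subsampled unitary matrix* $\mathbf A$ consists of the rows of $\sqrt{m/n}\,\mathbf{RU}$ indexed by $\Omega$.

As in the theorem of [1], the factor $\sqrt{m/n}$ is the only normalization applied to the columns.

### C. Main Result

Our purpose is to reprove the main theorem of [1]. All logarithms are natural.

**Theorem 1** ([1, Theorem 1]). *There are absolute constants $c_1,c_2>0$ with the following property. Let $\mathbf A$ be as in Definition 2, let $p,S\ge2$ be integers, and let $z>1$ and $\delta\in(0,1)$. If*
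$$n\ge c_1z\,\mu^2S\log^3p\,\log^2S, \tag{2}$$
*then $\mathbf A\in RIP(S,\delta)$ with probability exceeding $1-20\max\{e^{-c_2\delta^2z},p^{-1}\}$.*

The argument gives a stronger statement at no extra cost.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\mathbf A$ be as in Definition 2, let $p,S\ge2$ be integers, let $\delta\in(0,1)$, and put $K=\mu\min\{\sqrt k,\,4\sqrt{\log p}\}$. If*
$$n\ge C\delta^{-2}K^2S\,\log S\,\log(KS)\,\log p, \tag{3}$$
*then $\mathbf A\in RIP(S,\delta)$ with probability at least $1-5p^{-2}$.*

The usual proofs of such bounds, including the simplified proof of Dirksen [4] and the elementary proof of Haviv and Regev [5], select approximations of $\mathbf x$ that are accurate on all or most rows simultaneously. We draw the approximations at random and average over them. Our deviation bound is linear in the squared errors, so the average can be computed one row at a time.

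### D. Organization

Section II contains the whole proof. Section III records two applications. Section IV compares the proof with earlier ones and identifies the ideas it borrows.

## II. PROOF OF THE MAIN RESULT

We may assume $S\le p$, since a larger $S$ strengthens the hypotheses without changing (1). Besides Markov's inequality, we use three textbook facts.

1. *Hoeffding's inequality* [6], applied to real and imaginary parts. If $\xi_1,\dots,\xi_N$ are independent complex random variables with $|\xi_\ell|\le b$, then for $s>0$,
$$\Pr\Big(\Big|\sum_\ell(\xi_\ell-\mathbb E\xi_\ell)\Big|>2b\sqrt{Ns}\Big)\le4e^{-s}. \tag{4}$$

2. *Maclaurin's inequality* [7, Theorem 52]. For numbers $b_1,\dots,b_m\ge0$ and a uniformly random $n$-element set $\Omega$,
$$\mathbb E\prod_{i\in\Omega}b_i\le\Big(\frac1m\sum_{i=1}^mb_i\Big)^n. \tag{5}$$

3. *The volumetric net* [8, Lemmas 5.2 and 5.4]. The unit sphere of $\mathbb C^S$ has a $1/4$-net with at most $9^{2S}$ points. The norm of a Hermitian matrix $\mathbf H$ is at most twice the maximum of $|\mathbf x^{\mathsf H}\mathbf{Hx}|$ over this net.

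Put $q=81p$. Taking one such net on each support of size $S$, we obtain a set $\mathcal N$ of at most $q^S$ unit vectors, all $S$-sparse, such that (1) follows from
$$\big|\|\mathbf{Ax}\|_2^2-1\big|\le\delta/2\quad\text{for all }\mathbf x\in\mathcal N. \tag{6}$$

First, we bound the entries, as is done in [1], [9]. The rows $\mathbf v_1,\dots,\mathbf v_m$ of $\sqrt m\,\mathbf{RU}$ are independent. Each of their entries is a sum of $k$ independent centered terms of modulus at most $\mu/\sqrt k$. Its modulus therefore never exceeds $\mu\sqrt k$, and by (4) it exceeds $4\mu\sqrt{\log p}$ with probability at most $4p^{-4}$. Hence the truncated rows $\mathbf w_i=\mathbf v_i\mathbf 1\{\|\mathbf v_i\|_\infty\le K\}$ satisfy
$$\Pr(\mathbf w_i\ne\mathbf v_i)\le4p^{-3}. \tag{7}$$

Let $\mathcal Q$ be the set of row vectors $\mathbf w$ with $\|\mathbf w\|_\infty\le K$. For a bounded measurable function $g:\mathcal Q\to\mathbb R$, write
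$$P_ng=\frac1n\sum_{i\in\Omega}g(\mathbf w_i),\qquad Pg=\frac1m\sum_{i=1}^m\mathbb E\,g(\mathbf w_i).$$
For a unit vector $\mathbf x$, let $f_{\mathbf x}(\mathbf w)=|\mathbf{wx}|^2$. Independence of the signs gives $\frac1m\sum_i\mathbb E|\mathbf v_i\mathbf x|^2=\|\mathbf{Ux}\|_2^2=1$, and always $|\mathbf v_i\mathbf x|^2\le\|\mathbf v_i\|_2^2=p$. Thus (7) implies
$$1-4p^{-2}\le Pf_{\mathbf x}\le1. \tag{8}$$

Second, we compare $P_n$ with $P$ on a single function. The following is a variant of the self-normalized inequalities in [10], [11].

**Lemma 1.** *Fix a bounded measurable $g:\mathcal Q\to\mathbb R$ and $\lambda,s>0$. With probability at least $1-2e^{-s}$,*
$$|P_ng-Pg|\le\frac\lambda2(P_n+P)(g^2)+\frac{s}{\lambda n}.$$

*Proof:* Every real $u$ satisfies $e^{u-u^2/2}\le1+u+u^2/2$. Indeed, $u-u^2/2\le\log(1+u)$ for $u\ge0$, and $e^u\le1+u+u^2/2$ for $u\le0$. Put $b_i=\mathbb E\exp\big(\lambda g(\mathbf w_i)-\lambda^2g(\mathbf w_i)^2/2\big)$. By independence and (5),
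$$\mathbb E\,e^{nP_n(\lambda g-\lambda^2g^2/2)}=\mathbb E\prod_{i\in\Omega}b_i\le\big(1+P(\lambda g+\lambda^2g^2/2)\big)^n\le e^{nP(\lambda g+\lambda^2g^2/2)}.$$
Markov's inequality gives the asserted bound on $P_ng-Pg$ with probability at least $1-e^{-s}$. The same argument applies to $-g$. ∎

Third, we split $f_{\mathbf x}$ into random pieces that come from small families. Set
$$B=K\sqrt{2S},\qquad J=\lceil\log_2(2S)\rceil,\qquad L=\log(2^JB^2),\qquad\tau_j=2B\sqrt{L/2^j}.$$
Since $K\ge1$ and $S\ge2$, we have $L\ge1$ and $L\ge J\log2$.

Fix an $S$-sparse unit vector $\mathbf x$. The absolute values of the real and imaginary parts of its entries sum to at most $\sqrt{2S}$. So $\mathbf x$ lies in the convex hull of the $4p+1$ *atoms*
$$\mathbf 0,\qquad\pm\sqrt{2S}\,\mathbf e_\ell,\qquad\pm\mathrm i\sqrt{2S}\,\mathbf e_\ell\qquad(1\le\ell\le p).$$
Following Maurey [12], draw i.i.d. atoms $\mathbf Z_1,\mathbf Z_2,\dots$ with mean $\mathbf x$, and let $\mathbf y_j$ be the average of the first $2^j$ of them. We write $\mathbb E_Z$ for expectation over these draws alone. On $\mathcal Q$, define
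$$h_j(\mathbf w)=|\mathbf{wy}_j|^2\,\mathbf 1\{|\mathbf{wy}_j|>2\tau_j\}\quad(0\le j<J),\qquad h_J=f_{\mathbf x}.$$
Every atom $\mathbf Z$ satisfies $|\mathbf{wZ}|\le B<2\tau_0$ on $\mathcal Q$. Hence $h_0=0$, and for every outcome of the draws,
$$f_{\mathbf x}=\sum_{j=1}^Jg_j,\qquad\text{where }g_j=h_j-h_{j-1}. \tag{9}$$

**Lemma 2.** *Let $V=510B^2L$. For every $S$-sparse unit vector $\mathbf x$ and every $\mathbf w\in\mathcal Q$,*
$$\mathbb E_Z\sum_{j=1}^J2^jg_j(\mathbf w)^2\le V\big(f_{\mathbf x}(\mathbf w)+1\big).$$

*Proof:* Write $t=\mathbf{wx}$, $t_j=\mathbf{wy}_j$, and $r_j=|t|^2-h_j(\mathbf w)$. Let $0\le j<J$. The variable $t_j$ is an average of $2^j$ independent terms with mean $t$ and modulus at most $B$, so $\mathbb E_Z|t_j-t|^2\le B^2/2^j$. There are three cases.

- Suppose $|t_j-t|\le\tau_j$ and $|t_j|>2\tau_j$. Then $|t|>\tau_j$, so $|t_j|\le2|t|$ and $|r_j|=\big||t|^2-|t_j|^2\big|\le3|t|\,|t_j-t|$.
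- Suppose $|t_j-t|\le\tau_j$ and $|t_j|\le2\tau_j$. Then $r_j=|t|^2$ and $|t|\le3\tau_j$, that is, $2^j|t|^2\le36B^2L$.
- Suppose $|t_j-t|>\tau_j$. By (4) this has probability at most $4e^{-L}$. Also $|r_j|\le B^2$, because $|t|^2$ and $h_j(\mathbf w)$ both lie in $[0,B^2]$.

Adding the three contributions gives
$$2^j\,\mathbb E_Zr_j^2\le9B^2|t|^2+|t|^2\cdot2^j|t|^2\,\mathbf 1\{2^j|t|^2\le36B^2L\}+4\cdot2^jB^4e^{-L}.$$
The numbers $2^j|t|^2$ that are at most $36B^2L$ form a geometric progression with sum at most $72B^2L$. Since $2^JB^2e^{-L}=1$ and $9J\le13L$, we obtain
$$\sum_{j=0}^{J-1}2^j\,\mathbb E_Zr_j^2\le(9J+72L)B^2|t|^2+4B^2\le85B^2L\,(|t|^2+1).$$
Finally, $g_j(\mathbf w)^2=(r_{j-1}-r_j)^2\le2r_{j-1}^2+2r_j^2$ and $r_J=0$. Therefore $\sum_{j=1}^J2^jg_j(\mathbf w)^2\le6\sum_{j=0}^{J-1}2^jr_j^2$, which proves the lemma. ∎

It remains to take a union bound and average.

*Proof of Theorem 2:* We have $J\le5\log S$, $L\le5\log(KS)$, and $\log q\le8\log p$. With the unoptimized choice $C=10^8$, condition (3) therefore implies
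$$n\ge400\,\delta^{-2}JV\log q. \tag{10}$$

Let $\mathcal G_j$ be the deterministic family of all functions $g_j$ that arise in (9) from some $\mathbf x\in\mathcal N$ and some sequence of atoms. For $j<J$, the function $g_j$ is determined by $2^j$ atoms. The function $g_J$ is determined by $\mathbf x$ and $2^{J-1}$ atoms. Since $4p+1\le q$, $|\mathcal N|\le q^S$, and $S\le2^{J-1}$, we have $|\mathcal G_j|\le q^{2^j}$ for every $j$.

Put $\lambda=\delta/(20V)$. Apply Lemma 1 to each $g\in\mathcal G_j$, with $2^j\lambda$ in place of $\lambda$ and with $s=2^{j+1}\log q$. Outside an event of probability at most $2\sum_{j\ge1}q^{-2^j}\le p^{-2}$,
$$|P_ng-Pg|\le\frac\lambda2(P_n+P)(2^jg^2)+\frac{2\log q}{\lambda n}\qquad\text{for all }1\le j\le J,\ g\in\mathcal G_j. \tag{11}$$
By (7), outside a further event of probability at most $4p^{-2}$, we have $\mathbf w_i=\mathbf v_i$ for all $i$. Fix signs and a set $\Omega$ for which both statements hold.

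Let $\mathbf x\in\mathcal N$ and $D=|P_nf_{\mathbf x}-Pf_{\mathbf x}|$. For *every* outcome of the atoms, (9) and (11) give
$$D\le\frac\lambda2(P_n+P)\Big(\sum_{j=1}^J2^jg_j^2\Big)+\frac{2J\log q}{\lambda n}.$$
The left side does not depend on the atoms. Take $\mathbb E_Z$, which commutes with $P_n$ and $P$, and apply Lemma 2. Using $Pf_{\mathbf x}\le1$, $P_nf_{\mathbf x}\le1+D$, and (10), we get
$$D\le\frac{\lambda V}2\big(P_nf_{\mathbf x}+Pf_{\mathbf x}+2\big)+\frac{2J\log q}{\lambda n}\le\frac\delta{40}(D+4)+\frac\delta{10}.$$
Hence $D\le\delta/4$.

No row was truncated, so $P_nf_{\mathbf x}=\|\mathbf{Ax}\|_2^2$. Also $p\ge n\ge400\delta^{-2}$ by (10), so $4p^{-2}\le\delta/4$. Together with (8), this proves (6). ∎

*Proof of Theorem 1:* Take $c_1=48C$ and $c_2=1$. If $\delta^2z<1$, the asserted lower bound on the probability is negative and there is nothing to prove. Otherwise $z\ge\delta^{-2}$. Since $K\le\mu\sqrt k\le p$ and $2\le S\le p$,
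$$K^2\le16\mu^2\log p,\qquad\log(KS)\le2\log p\le3\log p\,\log S.$$
Thus (2) implies (3). By Theorem 2, the failure probability is at most $5p^{-2}<20p^{-1}$. ∎

## III. APPLICATIONS

### A. Estimation of Sparse Multiple-Antenna Channels

The training scheme of [1, Section III] uses $N_T$ transmit antennas and sends independent random sign vectors on $n$ pilot subcarriers, chosen uniformly among $N_o$. Up to a scalar, its sensing matrix is a column submatrix of the matrix $\mathbf A$ of Definition 2. Here $k=N_T$, $m=N_o$, and $\mathbf U$ is a Kronecker product of two unitary Fourier matrices, so that $\mu=1$ and $p=N_TN_o$.

The RIP passes to column submatrices. For $p,S\ge2$, Theorem 2 therefore shows that the rescaled sensing matrix lies in $RIP(S,\delta)$ with probability at least $1-5p^{-2}$ whenever
$$n\ge16C\delta^{-2}\min\{N_T,\log p\}\,S\log S\,\log(N_TS)\,\log p.$$

### B. Independent Bounded Rows

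After (8), the proof no longer refers to $\mathbf R$ or $\mathbf U$. It consequently also covers sampling from bounded orthonormal systems.

**Corollary 1.** *Let $p,S\ge2$ and $\delta\in(0,1)$. Let $\mathbf w_1,\dots,\mathbf w_n$ be independent random row vectors in $\mathbb C^p$ with $\|\mathbf w_i\|_\infty\le K$ and $\frac1n\sum_i\mathbb E\,\mathbf w_i^{\mathsf H}\mathbf w_i=\mathbf I_p$. If (3) holds for this $K$, then the matrix with rows $\mathbf w_i/\sqrt n$ lies in $RIP(S,\delta)$ with probability at least $1-p^{-2}$.*

*Proof:* Take $m=n$. The covariance assumption gives $K\ge1$ and $Pf_{\mathbf x}=1$ for unit $\mathbf x$. The proof of Theorem 2 now applies with the truncation omitted. ∎

## IV. DISCUSSION

We close by relating the proof to earlier work. The original argument [1] passes to Bernoulli sampling and bounds the expected distortion with the Rudelson–Vershynin lemma [3], which itself rests on Dudley's inequality and two covering estimates. It then obtains the tail bound from symmetrization and a Ledoux–Talagrand inequality in Banach spaces. Lemmas 1 and 2 and the averaging step replace all of these ingredients.

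The shortest earlier route we know to a bound of the order (2) is that of Dirksen [4, Section 4], applied to entries of size $\mu\sqrt{\log p}$. It removes the separate concentration inequality. It still needs symmetrization, a generic chaining theorem for moments, and the entropy integral estimate of [3], which it quotes. Related ensembles have been analyzed through the chaos process bound of Krahmer, Mendelson, and Rauhut [13], again combined with covering estimates. These include block-diagonal matrices [14] and signed sums of randomly chosen rows [15].

The closest precursor in method is the proof of Haviv and Regev [5], which builds on Bourgain [16]. From that work we take the use of Maurey approximations at dyadic scales, the restriction of coarse approximations to rows where they are large, and the telescoping of squares. In particular, (9) is still a form of chaining.

To approach the dependence $\delta^{-2}$, the proof in [5] selects good approximations, accounts for exceptional rows, partitions the rows by amplitude, and runs a chain within each part. At bounded coherence it requires
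$$n\gtrsim\delta^{-2}\log^2(1/\delta)\,S\log^2(S/\delta)\log p.$$
It also compares the sample with a fixed full matrix, so a further argument would be needed here to control $\mathbf{RU}$ itself. Our proof has a single chain and treats the signs and $\Omega$ together. It ends the chain at $f_{\mathbf x}$ after $O(\log S)$ steps, which is why no logarithm of $1/\delta$ appears.

Brugiapaglia, Dirksen, Jung, and Rauhut [17] extend the approach of [5], [16] to i.i.d. bounded rows by estimating a Bernoulli process, with logarithmic losses in $1/\delta$. Burstein, Iosevich, and Krause [18] use an entropic descent algorithm to show that order $\delta^{-5}S\log(2ep/S)\log(2S/\delta)$ rows suffice for subsampled unitary matrices with $\mu=1$. In that setting, at fixed $\delta$, their count is better than (3). We make no claim that (3) is optimal.

Finally, averaging over a random sparse approximation after a union bound goes back at least to the margin bounds of Schapire, Freund, Bartlett, and Lee [19]. Audibert and Bousquet [20] combined averaging of this general kind with chaining. Our contribution is to pair it with the one-row estimate of Lemma 2. That estimate bounds the averaged, weighted squared increments by a multiple of $f_{\mathbf x}+1$, so the proof closes with a linear inequality for the distortion.
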